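# A short proof of the Poincaré comparison for Multiple-try Metropolis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caprio, Power and Wang compared Multiple-try Metropolis with an ideal Metropolis–Hastings chain through a weak Poincaré inequality. We prove their theorem from one inequality between minima and the exchangeability of the candidates. The proof needs no intermediate chain and no negative moments of the importance weights. Under a moment of order $2p$, it improves the decay exponent from $p^2/(1+2p)$ to $2p-1$, which is best possible. We also give short proofs of their spectral gap and convergence bounds for a Gaussian target.

## 1 Introduction

A Markov chain Monte Carlo method samples from a distribution $\pi$ on a space $\mathsf E$ by running a chain that leaves $\pi$ invariant. In the Metropolis–Hastings construction, the chain at $x$ draws one candidate $y$ from a kernel $q(x,\cdot)$ and accepts it with probability
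$$1\wedge\frac{\pi(y)q(y,x)}{\pi(x)q(x,y)}.$$

Multiple-try Metropolis [11] draws $n$ candidates, possibly in parallel, and selects one using a weight function $w$. As $n$ grows, it approaches an ideal chain that is easier to analyse. The main theorem of Caprio, Power and Wang [5, Theorem 1] bounds what is lost at finite $n$. We recall the two chains and then state a stronger comparison with a much shorter proof.

### 1.1 Multiple-try Metropolis and the ideal kernel

Let $w:\mathsf E^2\to(0,\infty)$ be such that $(qw)(x):=\int q(x,\mathrm dy)\,w(x,y)$ is finite. Define
$$\varpi(x,y):=\frac{w(x,y)}{(qw)(x)},\qquad q^w(x,y):=q(x,y)\varpi(x,y),\qquad a(x,y):=\pi(x)q^w(x,y).$$

**Algorithm 1 (ideal kernel $P_\infty$).** From the state $x$:

1. Draw $Y\sim q^w(x,\cdot)$.
2. Accept $Y$ with probability $1\wedge\big(a(Y,x)/a(x,Y)\big)$.

**Algorithm 2 (Multiple-try kernel $P_n$).** From the state $x$:

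1. Draw $Y_1,\dots,Y_n$ independently from $q(x,\cdot)$.
2. Choose $I=i$ with probability proportional to $w(x,Y_i)$, and put $Y=Y_I$.
3. Put $Z_I=x$, and draw $Z_i$, $i\ne I$, independently from $q(Y,\cdot)$.
4. Accept $Y$ with probability
$$1\wedge\frac{\pi(Y)\,q(Y,x)\,w(Y,x)\sum_i w(x,Y_i)}{\pi(x)\,q(x,Y)\,w(x,Y)\sum_i w(Y,Z_i)}.$$

Both chains stay at $x$ after a rejection.

Let $X\sim\pi$ and, given $X$, let $Y_1,Y_2,\dots$ be independent with law $q(X,\cdot)$. The comparison depends only on the average importance weight $W_n$, which we control by moments:
$$W_n:=\frac1n\sum_{i=1}^n\varpi(X,Y_i),\qquad M(r):=\mathbb E\big[\varpi(X,Y_1)^r\big].$$
Note that $\mathbb EW_n=M(1)=1$, so $M(r)\ge1$ for $r\geq 1$.

**Theorem 1.** *For all $n\ge1$, $s>0$ and $f\in\mathrm L^2(\pi)$,*
$$\mathcal E(P_\infty,f)\le s\,\mathcal E(P_n,f)+b_n(s)\,\|f\|_{\rm osc}^2,\qquad b_n(s):=\mathbb E(W_n-s)_+. \tag{1}$$
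*Moreover, $b_n(s)\to(1-s)_+$ as $n\to\infty$, and $b_n(s)\le M(1+t)\,s^{-t}$ for every $t\ge0$.*

*Proof.* See Section 2.1. ∎

The theorem of [5] is the following weaker statement.

**Corollary 2.** *Inequality (1) holds with $b_n$ replaced by a function $\beta_n$ such that $\beta_n(s)\to\mathbf 1\{s\le1\}$ as $n\to\infty$. If $M(2p)<\infty$ for some $p\ge1$, then for any $c_1\ge1$ and $c_2\ge M(2p)/2$,*
$$\beta_n(s)\le C_*\,s^{-\frac{p^2}{1+2p}},\qquad C_*:=c_2\tau^{1+p}+c_1\tau^{-p},\qquad \tau:=\frac{c_1p}{c_2(1+p)}.$$

*Proof.* See Section 2.2. ∎

In [5] it is also assumed that $M(-2p)<\infty$, and the constants are
$$c_1=M(p)+K_1n^{-1},\qquad c_2=2^{p+1}\big\{K_2n^{-1}+K_3n^{-2}+M(2p)+M(\pm2p)\big\},$$
with $K_i\ge0$. The sign is $+$ in their theorem and $-$ in the proposition it rests on. Corollary 2 covers both readings, as well as the constants in the first arXiv version.

The other two theorems in the introduction of [5] also have short proofs. Theorem 1 and Corollary 2 do not depend on them.

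**Theorem 3.** *Let $\pi=\mathcal N(0,I_d)$, $q(x,\cdot)=\mathcal N(x,\sigma^2I_d)$ and $w(x,y)=\sqrt{\pi(y)/\pi(x)}$. With $h:=\sigma^2/(2+\sigma^2)$, the spectral gap satisfies*
$$\frac h8\,(1-h^2)^{1+d/2}\le\gamma(P_\infty)\le\frac{3h}2\wedge(1+h^2)^{-d/2}.$$

*Proof.* See Sections 3.1 and 3.2. ∎

**Theorem 4.** *Let $P_{n,\ell}:=\frac12(\mathsf{Id}+P_n)$. Suppose that $\gamma(P_\infty)\ge\gamma>0$ and $M(1+t)<\infty$ for some $t>0$. Then for all $n,k\ge1$ and all bounded $f$ with $\pi(f)=0$,*
$$\|P_{n,\ell}^kf\|^2\le\frac{2M(1+t)}{\gamma}\Big(\frac{4t}{\gamma k}\Big)^{t}\,\|f\|_{\rm osc}^2 .$$
*In the setting of Theorem 3, for $r>1$, the moment $M(r)$ is finite if and only if $r(r-1)\sigma^2<(2+\sigma^2)(2+r\sigma^2)$.*

*Proof.* See Section 3.3. ∎

In the Gaussian case with $p\ge1$ and $\sigma\le1/p$, this gives the rate $k^{-(2p-1)}$. The rate in [5] is $k^{-p^2/(2(1+2p))}$. Appendix A checks that Theorems 3 and 4 recover the corresponding constants of [5].

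### 1.2 Related work

The only earlier proof of the comparison that we know is the one in [5]. It places a third, "semi-ideal" kernel between $P_n$ and $P_\infty$, proves a weak Poincaré inequality on each side of it, and joins the two by a chaining theorem from [1]. The negative moments are used to control the normalising function of the third kernel. The chaining lowers the exponent from $p$ to $p^2/(1+2p)$. We compare $P_n$ with $P_\infty$ before averaging over the auxiliary samples, which makes these steps unnecessary.

Several ingredients are known. Lemma 5 is the detailed balance calculation of [11], and a form of it appears in [5, Appendix A.2]. Splitting the loss between the two ends of a move, and bounding it by a tail of the size-biased weight, parallels the treatment of pseudo-marginal chains in [1]. The function $s\mapsto\mathbb E(W-s)_+$ characterises the convex order, which [3] uses to compare such chains.

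Convergence of $P_n$ to $P_\infty$ is studied in [8, 9]. Mixing bounds are available for independent proposals [14], for model selection [7] and for Crank–Nicolson proposals [6]. Limits on the gain from several proposals are proved in [5, 12].

The lower bound in Theorem 3 uses the smoothing method of [15], whose semigroup counterpart goes back at least to [10]. We smooth with the proposal itself. This replaces the isoperimetry and conductance results of [2] on which [5] relies. The test functions for the upper bound are those of [2, 5]. The recursion behind Theorem 4 is the usual way to obtain a rate from a weak Poincaré inequality [1, 13].

### 1.3 Dirichlet forms and notation

We write $u\wedge v=\min\{u,v\}$ and $u_+=\max\{u,0\}$. Densities are taken with respect to a $\sigma$-finite measure $\mathrm dx$. The norm and inner product are those of $\mathrm L^2(\pi)$. For a $\pi$-reversible kernel $P$,
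$$\mathcal E(P,f):=\langle f,(\mathsf{Id}-P)f\rangle=\frac12\iint\pi(\mathrm dx)P(x,\mathrm dy)\,\big(f(x)-f(y)\big)^2,$$
and $\gamma(P)$ is the infimum of $\mathcal E(P,f)/\mathrm{Var}_\pi(f)$ over non-constant $f$.

We put $\|f\|_{\rm osc}:=\operatorname{ess\,sup}_\pi f-\operatorname{ess\,inf}_\pi f$, and take a version of $f$ with $|f(x)-f(y)|\le\|f\|_{\rm osc}$ everywhere. We use the convention $0\cdot\infty=0$.

## 2 Comparison of the Multiple-try and ideal chains

### 2.1 The direct comparison

For fixed $x,y$, take independent $Y_i\sim q(x,\cdot)$ and $Z_i\sim q(y,\cdot)$, $2\le i\le n$, and set
$$U_{xy}:=\frac1n\Big(\varpi(x,y)+\sum_{i=2}^n\varpi(x,Y_i)\Big),\qquad U_{yx}:=\frac1n\Big(\varpi(y,x)+\sum_{i=2}^n\varpi(y,Z_i)\Big).$$

**Lemma 5.** *Off the diagonal, $\pi(\mathrm dx)P_\infty(x,\mathrm dy)$ and $\pi(\mathrm dx)P_n(x,\mathrm dy)$ have the symmetric densities*
$$j_\infty(x,y)=a(x,y)\wedge a(y,x),\qquad j_n(x,y)=\mathbb E\Big[\frac{a(x,y)}{U_{xy}}\wedge\frac{a(y,x)}{U_{yx}}\Big].$$

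*Proof.* The first formula restates Algorithm 1. In Algorithm 2, the $n$ values of $I$ contribute equally. When $Y_1=y$, the first candidate is selected, and then accepted, with respective probabilities
$$\frac{\varpi(x,y)}{nU_{xy}}\qquad\text{and}\qquad1\wedge\frac{a(y,x)\,U_{xy}}{a(x,y)\,U_{yx}}.$$
Multiply their product by $n\,\pi(x)q(x,y)$ and take expectations. ∎

*Proof of Theorem 1.* For real numbers $A,B,A',B'$,
$$(A\wedge B)-(A'\wedge B')\le(A-A')_++(B-B')_+ .$$
Take $A=a(x,y)$, $B=a(y,x)$, $A'=sA/U_{xy}$ and $B'=sB/U_{yx}$. Taking expectations gives
$$j_\infty(x,y)-s\,j_n(x,y)\le D(x,y)+D(y,x),\qquad D(x,y):=a(x,y)\,\mathbb E\Big(1-\frac s{U_{xy}}\Big)_+ .$$
Multiplying by $\frac12(f(x)-f(y))^2$ and integrating, we obtain
$$\mathcal E(P_\infty,f)-s\,\mathcal E(P_n,f)\le\|f\|_{\rm osc}^2\iint D(x,y)\,\mathrm dx\,\mathrm dy.$$
Now $U_{xy}$ has the law of $W_n$ given $(X,Y_1)=(x,y)$. Hence
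$$\iint D=\mathbb E\Big[\varpi(X,Y_1)\Big(1-\frac s{W_n}\Big)_+\Big]=\mathbb E\Big[W_n\Big(1-\frac s{W_n}\Big)_+\Big]=\mathbb E(W_n-s)_+ .$$
For the middle equality, exchangeability lets us replace $Y_1$ by any $Y_i$ and average over $i\le n$. This proves (1).

Given $X$, the weights $\varpi(X,Y_i)$ are i.i.d. with mean one, so $W_n\to1$ almost surely. By bounded convergence,
$$b_n(s)=1-\mathbb E[W_n\wedge s]\to(1-s)_+.$$
Finally, $(u-s)_+\le u\,\mathbf 1\{u>s\}\le u^{1+t}s^{-t}$ for $u\ge0$, and $\mathbb EW_n^{1+t}\le M(1+t)$ by convexity. ∎

### 2.2 Recovering the original constants

*Proof of Corollary 2.* Put $\beta_n(s):=\max\{b_n(s),\mathbf 1\{s\le1\}\}$. The inequality and the limit follow at once from Theorem 1.

Let $\theta:=p/(1+2p)<1/2$. Then
$$\beta_n(s)\le1\wedge\big(M(2p)s^{-p}\big)\le M(2p)^\theta s^{-p\theta}.$$
For $s\le1$, the first inequality holds because $\beta_n(s)=1\le M(2p)$. For $s>1$, it follows from Theorem 1 with $t=0$ and with $t=2p-1\ge p$.

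Since $\theta(1+p)=(1-\theta)p$, the weighted arithmetic–geometric mean inequality gives
$$C_*\ge\theta\cdot2c_2\tau^{1+p}+(1-\theta)\,c_1\tau^{-p}\ge(2c_2)^\theta c_1^{1-\theta}\ge M(2p)^\theta. \tag{2}$$
This proves the corollary, and with it the whole of [5, Theorem 1]. ∎

**Remark 1.** If $\varpi\le K$, then $b_n(K)=0$, so $\gamma(P_n)\ge\gamma(P_\infty)/K$ for every $n$. Also, for $s>1$, the inequality $(u-s)_+\le(u-1)^2/(4(s-1))$ gives a rate in the number of candidates:
$$b_n(s)\le\frac{M(2)-1}{4n(s-1)}.$$

### 2.3 Optimality of the exponent

**Proposition 6.** *Let $\kappa>t>0$ and $n\ge1$. There are $\pi,q,w$, with $M(1+t)$ and all negative moments finite, such that any function $\beta$ that can replace $b_n$ in (1) satisfies $\liminf_{s\to\infty}s^\kappa\beta(s)>0$.*

*Proof.* On $[1,\infty)$ take $\pi(y)=\kappa y^{-\kappa-1}$, $q(x,y)=(\kappa+1)y^{-\kappa-2}$ and $w(x,y)=y$. Then $\varpi(x,y)=\kappa y/(\kappa+1)$ and $a(x,y)=\pi(x)\pi(y)$, and $M(r)<\infty$ for all $r<1+\kappa$.

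Let $S:=\{y:\kappa y/(\kappa+1)\ge2ns\}$. For $y\in S$ we have $U_{xy}\ge2s$, so $s\,j_n(x,y)\le\frac12j_\infty(x,y)$. Taking $f=\mathbf 1_S$ gives $\beta(s)\ge\frac12\pi(S)\pi(S^c)$ for large $s$, and this is of order $s^{-\kappa}$. ∎

## 3 Convergence analysis

In the setting of Theorem 3, completing the square shows that the ideal chain at $x$ proposes
$$Y=(1-h)x+\sqrt{2h}\,\xi,\qquad\xi\sim\mathcal N(0,I_d).$$
It accepts with probability $\alpha:=1\wedge e^{-\Delta}$, where $\Delta:=\frac h4(|Y|^2-|x|^2)$. We write $\mathbb E_x$ for expectation over $\xi$.

### 3.1 Lower bound on the spectral gap

Put $\lambda:=(1-h^2)^{-1}$ and $R:=2\lambda^{1+d/2}$.

**Lemma 7.** *If $g=1$, or $g=\langle v,\xi\rangle$ for a unit vector $v$, then $\mathbb E_x[g^2/\alpha]\le R$ for all $x$.*

*Proof.* Completing the square in $\xi$ gives
$$e^{\Delta}\,\mathcal N(\mathrm d\xi;0,I_d)=\lambda^{d/2}e^{-u}\,\mathcal N(\mathrm d\xi;\mu,\lambda I_d),\qquad u:=\frac{h^2|x|^2}{2(1+h)},\quad\mu:=\frac{h^{3/2}x}{\sqrt2\,(1+h)}.$$
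Since $|\mu|^2\le u$ and $\lambda\geq1$, in both cases
$$\mathbb E_x[g^2e^\Delta]\le\lambda^{d/2}e^{-u}(\lambda+u)\le\lambda^{1+d/2}.$$
Now use $1/\alpha\le1+e^\Delta$ and $\mathbb E_x[g^2]=1$. ∎

*Proof of the lower bound in Theorem 3.* By density, it suffices to consider bounded $f$. Set
$$F(x):=\mathbb E_xf(Y),\qquad\Gamma(x):=\mathbb E_x\big[\alpha\,(f(Y)-f(x))^2\big],$$
so that $\pi(\Gamma)=2\mathcal E(P_\infty,f)$. Differentiating the Gaussian density and using $\mathbb E\xi=0$,
$$\nabla F(x)=\frac{1-h}{\sqrt{2h}}\,\mathbb E_x\big[\xi\,(f(Y)-f(x))\big].$$
The Cauchy–Schwarz inequality and Lemma 7 give
$$(F-f)^2\le R\,\Gamma,\qquad|\nabla F|^2\le\frac{(1-h)^2}{2h}\,R\,\Gamma.$$
The Gaussian Poincaré inequality [4, Section 4.1] states that $\mathrm{Var}_\pi(F)\le\pi(|\nabla F|^2)$ for smooth $F$ with bounded gradient. Therefore
$$\mathrm{Var}_\pi(f)\le2\|f-F\|^2+2\pi(|\nabla F|^2)\le\frac{2R(1+h^2)}h\,\mathcal E(P_\infty,f)\le\frac{4R}h\,\mathcal E(P_\infty,f).\qquad∎$$

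### 3.2 Upper bound on the spectral gap

*Proof of the upper bound in Theorem 3.* A coordinate function has variance one. Since $\alpha\le1$, its Dirichlet form is at most $\frac12(h^2+2h)\le3h/2$.

The indicator of a ball $B$ centred at the origin gives $\gamma(P_\infty)\le\sup_{x\in B}\mathbb E_x[\alpha]/\pi(B^c)$. The function $x\mapsto\mathbb E_x[\alpha]$ is continuous. As $B$ shrinks, the bound therefore tends to $\mathbb Ee^{-h^2|\xi|^2/2}=(1+h^2)^{-d/2}$. ∎

### 3.3 Convergence of the Multiple-try chain

*Proof of Theorem 4.* Assume $\|f\|_{\rm osc}=1$, and write $m:=M(1+t)$, $f_k:=P_{n,\ell}^kf$ and $v_k:=\|f_k\|^2$. Each $f_k$ has mean zero and oscillation at most one.

Since $P_n$ is an $\mathrm L^2(\pi)$ contraction, expanding the square gives $v_{k+1}\le v_k-\frac12\mathcal E(P_n,f_k)$. By Theorem 1,
$$\gamma v_k\le\mathcal E(P_\infty,f_k)\le2s\,(v_k-v_{k+1})+m\,s^{-t}.$$
As long as $v_{k+1}>0$, choose $s$ so that $ms^{-t}=\gamma v_k/2$. This yields
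$$v_k-v_{k+1}\ge c\,v_k^{1+1/t},\qquad c:=\frac\gamma4\Big(\frac\gamma{2m}\Big)^{1/t}.$$
Convexity of $v\mapsto v^{-1/t}$ gives $v_{k+1}^{-1/t}-v_k^{-1/t}\ge c/t$. Summing, we get $v_k\le(t/(ck))^t$, which is the stated bound.

In the Gaussian setting, $\int q(x,\mathrm dy)e^{-r|y|^2/4}$ is a constant multiple of $\exp\{-r|x|^2/(4+2r\sigma^2)\}$. Thus
$$\int q(x,\mathrm dy)\,\varpi(x,y)^r\propto\exp\Big\{\frac{r(r-1)\sigma^2}{(2+\sigma^2)(2+r\sigma^2)}\cdot\frac{|x|^2}2\Big\}.$$
This is $\pi$-integrable exactly under the stated condition. ∎

## 4 Conclusions

The loss in passing from the ideal chain to Multiple-try Metropolis is bounded by the single function $\mathbb E(W_n-s)_+$. Its limit comes from the law of large numbers and its decay from convexity. Only large importance weights contribute, and the resulting exponent is optimal under a moment assumption alone. We do not claim that the polynomial rate of Theorem 4 is optimal for the Gaussian target.

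## Appendix A. Constants for Section 3

### A.1 The spectral gap

The upper bound in Theorem 3 is that of [5, Theorem 2]. The lower bound there is
$$C_\sigma:=2^{-10}c_\gamma^2\,z(2+z)\,e^{-z^2d/4},\qquad z:=\sigma^2,\quad c_\gamma:=0.3177765.$$
Since $1-h^2=4(1+z)/(2+z)^2$, we have both $1-h^2\ge2/(2+z)$ and $1-h^2\ge e^{-z^2/4}$. Our lower bound is therefore at least $z\,e^{-z^2d/8}/(4(2+z)^2)$. Using $d\ge1$ and $2+z\le2e^{z/2}$, its ratio to $C_\sigma$ is at least
$$2^8c_\gamma^{-2}(2+z)^{-3}e^{z^2/8}\ge2^5c_\gamma^{-2}e^{z^2/8-3z/2}\ge2^5c_\gamma^{-2}e^{-9/2}>1.$$

### A.2 The convergence bound

Let $p\ge1$ and $\theta=p/(1+2p)$, and keep the notation $v_k$ of Section 3.3. The conclusion of [5, Theorem 3] is
$$v_k\le C_*\,C_\sigma^{-1-p\theta}\,k^{-p\theta/2}. \tag{3}$$
Here $\|f\|_{\rm osc}=1$. The printed statement omits the factor $\|f\|_{\rm osc}^2$, which homogeneity requires.

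The hypothesis there is that $z=\sigma^2$ lies below the positive root of $pz^2+(2p^2+3p-1)z-2$. This forces $\sigma^2<p^{-2}$. Hence $M(2p)<\infty$ by Theorem 4, and $C_\sigma\le1/(4p)$.

If $k\le16p^2$, the right side of (3) is at least $1$, whereas $v_k\le1/4$.

If $k>16p^2$, apply Theorem 4 with $t=p$ and $\gamma=C_\sigma$, noting that $M(1+p)\le M(2p)$. Take the geometric mean of that bound and $v_k\le1/4$, with weights $\theta$ and $1-\theta$. By (2),
$$v_k\le M(2p)^\theta\,C_\sigma^{-\theta-p\theta}\,(4p/k)^{p\theta}\le C_*\,C_\sigma^{-1-p\theta}\,k^{-p\theta/2}.$$
This proves (3). ∎
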